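\documentclass[11pt]{amsart}
\usepackage{a4wide,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\Pot}{\mathrm{Pot}_N}
\newcommand{\Fluct}{\mathrm{Fluct}_N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The erasure threshold of a Coulomb gas]{On the erasure threshold for the bulk fluctuations of a two-dimensional Coulomb gas}
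\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take a two-dimensional Coulomb gas of $N$ particles at fixed inverse temperature $\beta$, in a smooth and regular one-cut confinement potential. Erase each particle of a bulk disk independently with probability $p$, and set $\kappa=\min\{1,(\sqrt\beta/2-1)_+^2\}$. If $pN\le N^{\kappa-\eps}$, we show that the remaining particles determine each Lipschitz linear statistic up to $o(1)$. If $\beta<16$ and $pN\ge N^{\kappa+\eps}$, then smooth linear statistics in the disk are asymptotically independent of all the remaining particles. For $\beta<4$, which includes random normal matrices, $pN\to\infty$ is enough for this.

The same statements hold for the heat-bath dynamics in the disk, which has a sharp transition at $\beta=16$. At any fixed positive time, the autocorrelation of a smooth linear statistic in the disk tends to zero if $\beta<16$ and stays bounded away from zero if $\beta>16$. The proofs use the extreme values of the potential, an ergodicity property of Gaussian multiplicative chaos, and a multiscale decomposition into neutral clusters.
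\end{abstract}
\maketitle

\section{Introduction}

\subsection{The Model}
The two-dimensional Coulomb gas in a confinement potential $V$ is the random configuration $X=(x_1,\dots,x_N)\in(\R^2)^N$ with law
\begin{equation}\label{gibbs}
d\PP_{N,\beta}=\frac1{Z_{N,\beta}}\exp\Big(-\beta\Big(\frac12\sum_{i\ne k}\g(x_i-x_k)+N\sum_iV(x_i)\Big)\Big)\,dX,\qquad \g=-\log|\cdot|.
\end{equation}
The inverse temperature $\beta>0$ is fixed throughout. For $\beta=2$ this is the eigenvalue law of a random normal matrix. For $\beta=2m$ and quadratic $V$ it is the particle density of the Laughlin state at filling $1/m$.

The empirical measure converges to the \textit{equilibrium measure} $\mu$, with support $\Sigma$. We also write $\mu$ for its density, which is $\Delta V/2\pi$ on $\Sigma$. For a suitable constant $c_V$, the \textit{effective potential} $\zeta=\g*\mu+V-c_V$ is nonnegative and vanishes on $\Sigma$. The \textit{potential} of the gas and the fluctuation of a test function $\xi$ are
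\[
\Pot=-\g*\Big(\sum_i\delta_{x_i}-N\mu\Big),\qquad \Fluct(\xi)=\sum_i\xi(x_i)-N\int\xi\,d\mu .
\]
Fix an open disk $D$ whose closure lies in the interior of $\Sigma$, and let
\[
\cT=\Big\{\g*\sigma:\ \sigma\in C_c^\infty(D),\ \int\sigma=0\Big\}.
\]
This class consists of bounded Lipschitz functions and contains $C_c^\infty(D)$. Since $\Fluct(\g*\sigma)=-\int\Pot\,\sigma$, it describes the potential in $D$ modulo constants. For $\xi\in\cT$, $\Fluct(\xi)$ converges to a Gaussian of variance $\frac1{2\pi\beta}\int|\nabla\xi|^2$. In this sense $\Pot$ converges to a Gaussian free field.

\subsection{Main Results}
The fluctuations are of order one, so a single particle matters. On the other hand, a missing particle leaves a trace in the others. We ask how many particles can be lost before the free field can no longer be read off. The answer involves the exponent
\begin{equation}\label{kappa}
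\kappa=\kappa(\beta)=\begin{cases}0&\text{if }\beta\le4,\\ (\sqrt\beta/2-1)^2&\text{if }4\le\beta\le16,\\ 1&\text{if }\beta\ge16.\end{cases}
\end{equation}

\begin{theo}\label{thm1}
Let $V$ satisfy \textbf{(A1)}--\textbf{(A3)} of \S\ref{assumptions}, and fix $\eps>0$. Erase each particle lying in $D$ independently with probability $p=p_N$, and let $Y$ be the set of all remaining particles.
\begin{enumerate}
\item[(i)] Suppose $\beta>4$ and $pN\le N^{\kappa-\eps}$. For every Lipschitz $\xi$ there are functions $T_N$ such that $\Fluct(\xi)-T_N(Y)\to0$ in probability.
\item[(ii)] Suppose $4\le\beta<16$ and $pN\ge N^{\kappa+\eps}$, or else $\beta<4$ and $pN\to\infty$. For every $\xi\in\cT$,
\[
\E\big[e^{i\Fluct(\xi)}\,\big|\,Y\big]-\E\big[e^{i\Fluct(\xi)}\big]\to0\quad\text{in probability.}
\]
\end{enumerate}
\end{theo}

In case (ii) the conditional limit law given $Y$ is the whole free field, with no reduction of variance. For instance, hiding about $\log\log N$ random eigenvalues of a Ginibre matrix in $D$ removes all information on the limiting field there. At $\beta=9$ the threshold is $N^{1/4}$ particles.

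Instead of erasing particles we may resample them. In the \textit{heat-bath dynamics}, each particle in $D$ is redrawn at rate one from its conditional law, given the other particles and given that it lies in $D$. Let $(X^t)_{t\ge0}$ be the stationary process, and let $\Fluct^t(\xi)$ be the fluctuation of $X^t$.

\begin{theo}\label{thm2}
Let $V$ satisfy \textbf{(A1)}--\textbf{(A3)}, fix $\eps>0$, and let $t=t_N$.
\begin{enumerate}
\item[(i)] If $\beta>4$ and $tN\le N^{\kappa-\eps}$, then $\Fluct^t(\xi)-\Fluct^0(\xi)\to0$ in probability for every Lipschitz $\xi$.
\item[(ii)] If $4\le\beta<16$ and $tN\ge N^{\kappa+\eps}$, or if $\beta<4$ and $tN\to\infty$, then for every $\xi\in\cT$ we have $\E[e^{i\Fluct^t(\xi)}\,|\,X^0]-\E[e^{i\Fluct(\xi)}]\to0$ in probability.
\item[(iii)] Fix $t>0$ and $\xi\in\cT\setminus\{0\}$. The correlation of $\Fluct^0(\xi)$ and $\Fluct^t(\xi)$ tends to $0$ if $\beta<16$. If $\beta>16$, its lower limit is at least $e^{-Ct}$, with $C$ independent of $t$.
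\end{enumerate}
\end{theo}

Part (iii) is a phase transition at $\beta=16$, with all other parameters fixed. It concerns the conditional laws of the gas, and we claim no singularity of the free energy there. We leave open the case $\beta=16$ of (iii), the erasure problem for fixed $p$ when $\beta\ge16$, and erasures near $\partial\Sigma$.

Both independence statements come from one result about arbitrary observables of the gas.

\begin{propo}\label{influence}
Let $V$ satisfy \textbf{(A1)}--\textbf{(A3)}, and let $\beta<16$ and $\eps>0$. Let $F=F_N$ and $F'=F'_N$ be symmetric functions of $N$ and $N-1$ points, with values in $[-1,1]$, and set
\[
I_N=\sum_{i=1}^N\E\Big[\one_D(x_i)\big(F(X)-F'(X\setminus x_i)\big)^2\Big].
\]
Suppose that $I_N\le N^{1-\kappa-\eps}$, or that $\beta<4$ and $I_N=o(N)$. Then $\operatorname{Cov}(F,e^{i\Fluct(\xi)})\to0$ for every $\xi\in\cT$.
\end{propo}

\subsection{Assumptions}\label{assumptions}
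We work under the hypotheses of \cite[Theorem 1]{P24}. They hold for $V(x)=|x|^2/2$.
\begin{enumerate}
\item[\textbf{(A1)}] \textbf{Growth and regularity.} $V\in C^5(\R^2)$ and $\liminf_{|x|\to\infty}V(x)/\log|x|>1$.
\item[\textbf{(A2)}] \textbf{Nondegeneracy.} $\Delta V$ is bounded below by a positive constant on $\{\zeta=0\}$.
\item[\textbf{(A3)}] \textbf{Regular one-cut droplet.} $\Sigma$ is connected, and $\partial\Sigma$ consists of finitely many $C^{2,\alpha}$ curves of regular free boundary points.
\end{enumerate}
Apart from the smoothness and positivity of $\mu$, these enter only through the partition function estimates quoted in \S\ref{moments}.

\subsection{Connection with Literature}
The convergence to the free field is due to \cite{RV07,AHM15} for $\beta=2$ and to \cite{LS18,BBNY19,S23} for general $\beta$. Lambert, Lebl\'e and Zeitouni \cite{LLZ23} proved that $\max_D\Pot\sim\beta^{-1/2}\log N$ for quadratic $V$, and Peilen \cite{P24} extended this to general $V$. Their exponential moment estimates are our starting point, and their constant determines \eqref{kappa}.

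Dyson asked whether missing eigenvalues can be detected from the rest of a spectrum, as in an error-correcting code. Claeys and Glesner \cite{CG21} recount the question and construct determinantal processes conditioned on a random thinning; see also \cite{BP04}. Rigidity in the sense of Ghosh and Peres \cite{GP17} concerns the recovery of the number of points in a known bounded region. Peres and Sly \cite{PS14} found a transition in the detectability of a deleted point for perturbed lattices. We know of no earlier published threshold for recovering the fluctuation field from a thinned gas, even at $\beta=2$.

Theorem \ref{thm2}(iii) is a transition between noise sensitivity and noise stability, in the spirit of \cite{BKS99}. Its mechanism is of Kosterlitz--Thouless type. Garban and Sep\'ulveda \cite{GS24} found a transition of this type for recovering a discrete free field from its fractional part, with results at small and at large temperature. Like them, we compare two conditionally independent samples. In physics, Wang, Fan, Wang, Garratt and Altman \cite{W25} study a different, quantum recovery problem for dephased Laughlin states. They place its critical filling in the range corresponding to $8\le\beta\le16$. The heuristic below resembles the freezing argument for vortices in a random potential \cite{CLD00}.

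We borrow the truncated second moment method for multiplicative chaos \cite{B17}, used for non-Gaussian fields in \cite{LOS18,CFLW21}. We also borrow the grouping of charges into neutral clusters from \cite{FS81}, and a Gaussian decoupling of Ising spins from \cite{BB19}.

\subsection{Proof Structure and Outline of Paper}
Given the other particles, a particle has density proportional to $e^{\beta\Pot}$, where the potential is that of the others. Measure $\sqrt\beta\,\Pot$ in units of $\frac12\log N$, so that its maximum is $2$. Removing a particle raises the level at its site by $\sqrt\beta$. The vacancy therefore stands out unless the particle sat below level $2-\sqrt\beta$. For $4\le\beta\le16$ a fraction of about $N^{-\kappa}$ of the particles do so, and for $\beta>16$ none do. This explains \eqref{kappa}.

Two things must be proved. First, many inconspicuous vacancies destroy \textit{all} information. Second, the small errors made in locating polynomially many conspicuous vacancies do not add up.

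Section \ref{sec2} collects the moment estimates and deduces the theorems from Propositions \ref{influence} and \ref{replicas}. Section \ref{sec3} proves Proposition \ref{influence}. There an observable with small $I_N$ yields a function of the free field that is invariant under moving a logarithmic singularity, and we show that such a function is constant. Section \ref{sec4} proves Proposition \ref{replicas}. There the difference of two completions of $Y$ is a system of positive and negative charges, which we show to be bound into weakly interacting neutral clusters.

\section{Proof of the Main Theorems}\label{sec2}

\subsection{Infrastructure from the Study of the Maximum}

\subsubsection{Notation}
Set $\gamma=\sqrt\beta$. Let $D(z,r)$ be the disk of center $z$ and radius $r$. Fix an open disk $D'\supset\overline D$ with closure in the interior of $\Sigma$. For a function $\phi$ and a measure $\sigma$ we write $\phi(\sigma)=\sigma(\phi)=\int\phi\,d\sigma$. A measure is \textit{neutral} if its total mass is zero. Put
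\[
\langle\sigma,\sigma'\rangle=\iint\g(x-y)\,d\sigma(x)\,d\sigma'(y),\qquad\|\sigma\|^2=\langle\sigma,\sigma\rangle .
\]
For neutral $\sigma$ we have $\|\sigma\|^2=\frac1{2\pi}\int|\nabla\g*\sigma|^2$.

Let $\chi$ be a smooth radial probability density, positive exactly on the open unit disk, and let $\chi_{u,r}=r^{-2}\chi((\cdot-u)/r)$. Fix a probability density $\nu\in C_c^\infty(D)$, and define
\[
\tau_{u,r}=\chi_{u,r}-\nu,\qquad K_u=\g*(\delta_u-\nu),\qquad K(u,v)=\langle\delta_u-\nu,\delta_v-\nu\rangle .
\]
Then
\begin{equation}\label{cov}
\langle\tau_{u,r},\tau_{v,s}\rangle=-\log\max(|u-v|,r,s)+O(1),
\end{equation}
and $K_v(\tau_{u,r})$ obeys the same formula with $s=0$.

\subsubsection{Exponential moments}\label{moments}
For a probability density $m$ on $\Sigma$ and a configuration $X$ of $n$ points, let
\[
\mathsf F_n(X,m)=\frac12\iint_{x\ne y}\g(x-y)\,d\Big(\sum_i\delta_{x_i}-nm\Big)^{\otimes2},\qquad
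\mathsf K_n(m)=\int e^{-\beta(\mathsf F_n(X,m)+n\sum_i\zeta(x_i))}\,dX .
\]
Given a constant $A$, a \textit{bump of radius $r$} is a smooth $f$ supported in a disk $D(z,r)\subset D'$, with $|\nabla^kf|\le Ar^{-2-k}$ for $0\le k\le3$. Our main external input is the following weak form of \cite[Proposition 2.6]{LLZ23}, which rests on \cite{AS21,S23}. It is written there for densities on the unit disk, and \cite[\S2.1]{P24} records that it carries over to \textbf{(A1)}--\textbf{(A3)}.

\begin{prop}[\cite{LLZ23}]\label{comparison}
For every $A$ there are $C>0$ and $\delta\in(0,1]$ with the following property. Let $f$ be a neutral bump of radius $r\ge Cn^{-1/2}$. Let $m\in C^3(\Sigma)$ be a probability density with $\frac34\mu\le m\le\frac32\mu$ and $|\nabla^km|\le Ar^{-k}$ for $1\le k\le3$. Then $\tilde m=m+f/n$ satisfies
\[
\Big|\log\frac{\mathsf K_n(\tilde m)}{\mathsf K_n(m)}-n\Big(\frac\beta4-1\Big)\int(\tilde m\log\tilde m-m\log m)\Big|\le C(nr^2)^{-\delta}.
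\]
\end{prop}

We need three gases. For $j\in\{-1,0,1\}$ let $n=N+j$ and $m_j=(N\mu+j\nu)/n$. Let $\PP_j$ be the law of $n$ points with partition function $\mathsf K_n(m_j)$. Equivalently, $NV$ is replaced in \eqref{gibbs} by $NV+jU$, where $U=\zeta-\g*\nu$. In particular $\PP_0=\PP_{N,\beta}$.

The standard bounds $\log\mathsf K_n(m_j)=\frac\beta4n\log n+O(n)$ and $\mathsf F_n\ge-\frac14n\log n-Cn$ (\cite{SS15}, \cite[(2.9)]{LLZ23}) give $\E_j\exp(\frac\beta2n\sum\zeta(x_i))\le e^{Cn}$. Hence, for a large constant $C$,
\begin{equation}\label{zeta}
\PP_j\Big(\sum_i\zeta(x_i)>C\Big)\le e^{-N}.
\end{equation}

For a configuration $X$ of $N+j$ points, define on $D'$ the centered field
\[
h=h_X=-\gamma\,\g*\Big(\sum_i\delta_{x_i}-N\mu-j\nu\Big)-\Big(\frac1\gamma-\frac\gamma4\Big)\log\mu,
\]
and set $\cE(\sigma)=\cE_X(\sigma)=\exp(h(\sigma)-\frac12\|\sigma\|^2)$. We will often use
\begin{equation}\label{rules}
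h_{X\cup z}=h_X-\gamma K_z,\qquad\cE(\sigma)\cE(\sigma')=e^{\langle\sigma,\sigma'\rangle}\cE(\sigma+\sigma').
\end{equation}
Call $\sigma$ \textit{admissible at scale $\ell$} if it is neutral and is a sum of at most $A$ bumps of radii at least $\ell$. The constant $A$ is arbitrary but independent of $N$, and implicit constants may depend on it.

\begin{lem}[Gaussian moments]\label{gauss}
Let $\sigma$ be admissible at scale $\ell\ge C_0N^{-1/2}$, with $C_0=C_0(A)$ large. Then
\begin{equation}\label{G}
\log\E_j\cE(\sigma)=O\big((N\ell^2)^{-\delta}\big).
\end{equation}
Moreover, if $D(u,\ell)\subset D'$ and $\varrho_{u,\ell}=\frac1{n\mu(u)}\sum_i\chi_{u,\ell}(x_i)$, then for every fixed $q\ge1$,
\begin{equation}\label{density}
\E_j\big[|\varrho_{u,\ell}-1|^q\,\cE(\sigma)\big]^{1/q}\lesssim\ell+(N\ell^2)^{-1}.
\end{equation}
\end{lem}

\begin{proof}
Completing the square gives
\[
\E_j\exp\Big(-\gamma\Big\langle\sum_i\delta_{x_i}-nm_j,\sigma\Big\rangle\Big)=e^{\|\sigma\|^2/2}\,\frac{\mathsf K_n(m_j-\sigma/\gamma n)}{\mathsf K_n(m_j)}.
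\]
For a bump $f$ of mass $c$ on a disk $B_0$, choose disks $B_0\subset\dots\subset B_k=D'$ whose radii double, except at the last step. With $\chi_B$ the copy of $\chi$ on $B$, write
\[
f=(f-c\chi_{B_0})+c\sum_{i=1}^k(\chi_{B_{i-1}}-\chi_{B_i})+c\chi_{D'} .
\]
The terms $c\chi_{D'}$ cancel in $\sigma$. So $\sigma$ is a sum of neutral bumps, with $O(1)$ of them in each dyadic range of radii.

Multiply these bumps by $-1/\gamma n$ and add them to $m_j$ in order of decreasing radius. On reaching radius $r$, the current density $m$ satisfies $|\nabla^k(m-m_j)|\lesssim n^{-1}r^{-2-k}$, so Proposition \ref{comparison} applies. The errors sum geometrically. The entropy terms telescope to $(\frac1\gamma-\frac\gamma4)\int\sigma\log\mu+O((N\ell^2)^{-1})$. This proves \eqref{G}.

Next let $\sigma_u=\ell^2\Delta\chi_{u,\ell}$. From the definition of $h$,
\[
\varrho_{u,\ell}=1+O(\ell)+\frac{h(\sigma_u)}{2\pi\gamma\,n\ell^2\mu(u)} .
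\]
The measure $\sigma_u$ is admissible, and both $\|\sigma_u\|$ and $\langle\sigma,\sigma_u\rangle$ are $O(1)$. By \eqref{G}, $\E_j[e^{\pm h(\sigma_u)}\cE(\sigma)]\lesssim1$, and \eqref{density} follows.
\end{proof}

\subsubsection{Inserting a particle}
For a configuration $X$ of $N-1$ points, define $W(z)=W(X,z)$ by
\begin{equation}\label{one}
d\PP_0(X,z)=W(z)\,d\PP_{-1}(X)\,dz .
\end{equation}

\begin{lem}[Insertion]\label{insertion}
Let $\ell_0=C_0N^{-1/2}$, with $C_0$ any large constant. Whenever $D(z,\ell_0)\subset D'$, we have the deterministic bound
\begin{equation}\label{pointwise}
W(z)\lesssim\cE(\gamma\tau_{z,\ell_0}).
\end{equation}
There are also constants $\Theta_N\lesssim1$ such that, for $z,w\in D'$,
\begin{equation}\label{two}
W(z)W(w)\,d\PP_{-1}(X)\,dz\,dw=\Theta_N\,e^{\beta K(z,w)}\,d\PP_1(X,z,w).
\end{equation}
\end{lem}

\begin{proof}
Up to a constant factor, $W(z)$ equals $\prod_i|z-x_i|^\beta e^{-\beta NV(z)-\beta\sum_iU(x_i)}$. On $\Sigma$ we have $K(z,w)=\g(z-w)+U(z)+U(w)+\langle\nu,\nu\rangle$. This gives \eqref{two} with some constant $\Theta_N$. The formula for $W$ also shows that in $D'$,
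\begin{equation}\label{logW}
\Delta\log W\ge-CN,\qquad\log W(z)=\gamma\big(h(z)-h(\nu)\big)-\beta\sum_i\zeta(x_i)-b_N+O(1),
\end{equation}
where $b_N$ and the error term are deterministic. By Jensen's inequality,
\[
\int\chi_{u,\ell_0}W\gtrsim\exp\Big(\gamma h(\tau_{u,\ell_0})-\beta\sum_i\zeta(x_i)-b_N\Big).
\]
Integrate over $u\in D$ and apply $\E_{-1}$. The left side gives at most $1$. By \eqref{G}, \eqref{zeta} and Cauchy--Schwarz, the right side gives at least $cN^{\beta/4}e^{-b_N}$. So $e^{-b_N}\lesssim N^{-\beta/4}$.

The first part of \eqref{logW} yields $\log W(z)\le\int\chi_{z,\ell_0}\log W+C$. Since $\zeta\ge0$, this proves \eqref{pointwise}.

Finally, integrate \eqref{two} over $B\times B'$, for disjoint closed disks $B,B'\subset D$. The left side is $O(1)$ by \eqref{pointwise} and \eqref{G}. Also $\PP_1(z\in B,w\in B')\to\mu(B)\mu(B')>0$ by \eqref{density}. Hence $\Theta_N\lesssim1$.
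\end{proof}

\subsection{Proof of the Theorems}
The recovery statements follow from the next result, proved in Section \ref{sec4}.

\begin{prop}\label{replicas}
In the setting of Theorem \ref{thm1}(i), let $Z$ be the set of erased particles. Let $Z'$ be a conditionally independent copy of $Z$ given $Y$. Then $\sum_{z\in Z}\xi(z)-\sum_{z\in Z'}\xi(z)\to0$ in probability for every Lipschitz $\xi$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm1}]
For (i), let $T_N(Y)$ be a conditional median of $\Fluct(\xi)$. Apply Proposition \ref{replicas} and the symmetrization inequality.

For (ii), let $G=G_N$ be any function of finite sets with values in $[-1,1]$. Put $F(X)=\E[G(Y)\,|\,X]$, and define $F'$ in the same way for $N-1$ points. If $x_i\in D$ and $e_i$ is the indicator that $x_i$ is erased, then
\[
F'(X\setminus x_i)-F(X)=p^{-1}\,\E[G(Y)(e_i-p)\,|\,X].
\]
Bessel's inequality gives $I_N\le1/p$. By Proposition \ref{influence}, $\operatorname{Cov}(G(Y),e^{i\Fluct(\xi)})\to0$. Take for $G$ the sign of the real part, and then of the imaginary part, of the difference in (ii).
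\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
For (i), let $Y$ be the set of particles not updated before time $t$. Given the clocks, each update preserves $\PP_0$. So both $(X^0,Y)$ and $(X^t,Y)$ have the law in Theorem \ref{thm1}, with $p=1-e^{-t}\le t$. Both fluctuations are therefore close to $T_N(Y)$.

The semigroup $P_t$ is reversible. For symmetric $F$, its Dirichlet form $\mathcal D(F)$ is the quantity $I_N$ with
\[
F'(X)=\int_DF(X,z)W(z)\,dz\Big/\int_DW .
\]
If $|G|\le1$, the spectral theorem gives $\mathcal D(P_tG)\le1/t$. Proposition \ref{influence} applied to $F=P_tG$ shows that $\operatorname{Cov}(G(X^0),e^{i\Fluct^t(\xi)})\to0$. This proves (ii). The first half of (iii) follows, because $\kappa<1$ for $\beta<16$ and the fluctuations have bounded exponential moments.

Now let $\beta>16$ and $\Phi=\Fluct(\xi)$. By the spectral theorem and Jensen's inequality, the correlation is at least $\exp(-t\mathcal D(\Phi)/\Var\Phi)$. The variance has a positive limit by \eqref{G}. It remains to bound
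\[
\mathcal D(\Phi)=\frac N2\,\E_{-1}\bigg[\frac{\iint_{D\times D}(\xi(z)-\xi(w))^2\,W(z)W(w)\,dz\,dw}{\int_DW}\bigg].
\]
Tile the plane by squares $Q$ of side $N^{-1/2}$, and put $W_Q=\int_{Q\cap D}W$. We have $W_QW_{Q'}/\int_DW\le\sqrt{W_QW_{Q'}}$. The first part of \eqref{logW} and Jensen's inequality give $\sqrt{W_Q}\lesssim N^{1/2}\int_{3Q}\sqrt W$. By \eqref{pointwise} and \eqref{G},
\[
\E_{-1}\sqrt{W(z)W(w)}\lesssim e^{-\frac\beta8\|\tau_{z,\ell_0}-\tau_{w,\ell_0}\|^2}\lesssim(1+N|z-w|^2)^{-\beta/8}.
\]
Therefore $\mathcal D(\Phi)\lesssim N\int_{\R^2}(1+N|y|^2)^{1-\beta/8}\,dy$, which is bounded since $\beta>16$.
\end{proof}

\section{First Technical Estimate: Independence}\label{sec3}
In this section we prove Proposition \ref{influence}. Let $\hh$ be the centered Gaussian process indexed by neutral $\sigma\in C_c^\infty(D)$, with covariance $\langle\sigma,\sigma'\rangle$. It extends by density to bounded neutral densities with compact support in $D$. We use the notation $\cE$ for $\hh$ as well.

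For $|a|<2$ and $\phi\in C_c(D)$, the integrals $\int\phi(u)\cE(a\tau_{u,r})\,du$ converge in $L^1$ as $r\to0$ to $\mathcal M_a(\phi)$, where $\mathcal M_a$ is the Gaussian multiplicative chaos. It satisfies
\begin{equation}\label{girsanov}
\E\int\Psi(\hh,u)\,\mathcal M_a(du)=\int_D\E\,\Psi(\hh+aK_u,u)\,du
\end{equation}
for measurable $\Psi\ge0$; see \cite{B17,Sh16}. In particular, if $u$ is independent of $\hh$ and has a density, the law of $\hh+aK_u$ is absolutely continuous with respect to that of $\hh$.

\begin{lem}[Ergodicity]\label{ergodic}
Let $a\ne\alpha$ lie in $(-2,2)$. Let $f,f'$ be bounded measurable functions such that $f(\hh+\alpha K_u)=f'(\hh+aK_u)$ almost surely, for almost every $u\in D$. Then $f(\hh)$ is almost surely constant.
\end{lem}

\begin{proof}
\textit{Step 1: an exchange symmetry.} By absolute continuity we may replace $\hh$ by $\hh+aK_v$ in the hypothesis. The right side becomes symmetric in $u$ and $v$. So, for almost every $(u,v)$,
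\begin{equation}\label{exchange}
f(\hh+\alpha K_u+aK_v)=f(\hh+aK_u+\alpha K_v)\quad\text{almost surely.}
\end{equation}
By the Cameron--Martin theorem, this remains true when $\nu$ is replaced in $K_u,K_v$ by any probability density in $C_c^\infty(D)$.

\textit{Step 2: a local variable orthogonal to $f$.} Let $B=D(x,r)\subset D$, and use $\chi_{x,r/2}$ in place of $\nu$. Independently of $\hh$, draw $u$ from a smooth density compactly supported in the right half of $B$, and $v$ from its mirror image. Let $h_1$ and $h_2$ be the two arguments in \eqref{exchange}. Two applications of \eqref{girsanov} give
\[
\E\,\Psi(h_i,u,v)=\E\int\Psi(\hh,u,v)\,\mathcal N_i(\hh;du\,dv),
\]
where the kernel $\mathcal N_i$ depends only on the restriction $\hh|_B$. Let $n_i(\hh)$ be its total mass. Choose $T$ so that the event $E=\{n_1(h_1)\le T,\ n_2(h_2)\le T\}$ has positive probability.

For each $i$, the event $E$ is determined by $(h_i|_B,u,v)$. So the law of $h_i$ on $E$ has a density which is a function of $\hh|_B$ and is at most $T$. Let $S_{x,r}$ be the difference of these two densities. It is bounded and centered, and \eqref{exchange} gives $\E[fS_{x,r}]=0$. Moreover
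\[
\E[S_{x,r}\hh(\sigma)]=\E[\one_E(h_1-h_2)(\sigma)]=\langle\rho_{x,r},\sigma\rangle,\qquad\rho_{x,r}=(\alpha-a)\,\E[\one_E(\delta_u-\delta_v)].
\]
Thus $S_{x,r}=\hh(\rho_{x,r})+R_{x,r}$, where $R_{x,r}$ lies in the Wiener chaoses of order at least two of $\hh|_B$.

The energy of neutral measures is invariant under similarities, so we can make the same construction on every disk. Then $\|R_{x,r}\|_{L^2}$ is constant and $\rho_{x,r}=r^{-2}\rho((\cdot-x)/r)$ for a fixed bounded neutral $\rho$. Its dipole moment $e=\int y\,\rho(y)\,dy$ is nonzero, because $u$ always lies to the right of $v$.

\textit{Step 3: averaging.} Let $\psi\in C_c^\infty(D)$. As $r\to0$,
\[
r^{-1}\int\psi(x)\,\hh(\rho_{x,r})\,dx\to-\hh(e\cdot\nabla\psi)\quad\text{in }L^2 .
\]
We claim that $R_r=r^{-1}\int\psi(x)R_{x,r}\,dx$ tends to $0$ weakly in $L^2$.

Let $\sigma'$ be neutral and supported in $D(x,r)$, and let $\omega$ be smooth on $D(x,2r)$. Cutting off $\omega-\omega(x)$ and integrating by parts gives
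\[
|\sigma'(\omega)|\lesssim r\,\|\sigma'\|\sup_{D(x,2r)}|\nabla\omega| .
\]
So the Gaussian space of $\hh|_{D(x,r)}$ has maximal correlation $O(r)$ with any fixed $\hh(\sigma)$. Applying the bound twice, its maximal correlation with the space of $\hh|_{D(y,r)}$ is $O(r^2/|x-y|^2)$. On the $k$-th chaos these correlations are raised to the power $k$ \cite[Chapter 4]{J97}. Hence
\[
|\E[R_{x,r}\cE(\sigma)]|\lesssim r^2,\qquad|\E[R_{x,r}R_{y,r}]|\lesssim\min(1,r^4/|x-y|^4).
\]
The second bound shows that $R_r$ is bounded in $L^2$. The first shows that $\E[R_r\cE(\sigma)]\to0$. The variables $\cE(\sigma)$ span a dense subspace, so the claim follows.

We conclude that $\E[f\,\hh(e\cdot\nabla\psi)]=0$. Rotating the construction gives this for every direction $e$. Every neutral $\sigma\in C_c^\infty(D)$ is the divergence of a vector field in $C_c^\infty(D)$, so $\E[f\,\hh(\sigma)]=0$.

The hypothesis of the lemma is preserved when $f$ and $f'$ are both shifted by $t\,\g*\sigma$. Therefore
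\[
\frac d{dt}\E f(\hh+t\,\g*\sigma)=\E[f(\hh+t\,\g*\sigma)\,\hh(\sigma)]=0 .
\]
This says that $\E[f\cE(\sigma)]=\E f$ for all $\sigma$, so $f$ is constant.
\end{proof}

We return to the gas. We will delete a particle at level $a-\gamma$, which leaves a vacancy at level $a$. Fix a small $\eta>0$. Set $\ell_k=N^{-1/2+k\eta}$ for $k=1,2,3$, and $\tau_u=\tau_{u,\ell_2}$. For $u\in D$, define functions of $N$ and of $N-1$ points by
\[
M^{(0)}_a(u)=\varrho_{u,\ell_1}\,\cE(a\tau_u),\qquad
M^{(-1)}_a(u)=\frac1{\mu(u)}\int\chi_{u,\ell_1}(z)\,W(z)\,\cE_{X\cup z}\big((a-\gamma)\tau_u\big)\,dz .
\]
In the next two lemmas, $j\in\{0,-1\}$ and $M_a=M_a^{(j)}$. For $j=0$, read $\Theta_N$ as $1$.

\begin{lem}[Two moments]\label{twomoments}
Uniformly in $|a|,|a'|\le2$, in $u,v\in D$, and in $\sigma$ admissible at scale $\ell_3$,
\begin{align*}
\E_j[M_a(u)\cE(\sigma)]&=(1+o(1))\,e^{aK_u(\sigma)},\\
\E_j[M_a(u)M_{a'}(v)\cE(\sigma)]&=\Gamma\,e^{aK_u(\sigma)+a'K_v(\sigma)}.
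\end{align*}
Here $\Gamma=(1+o(1))\Theta_Ne^{aa'K(u,v)}$ if $|u-v|\ge\ell_3$. Otherwise $\Gamma\lesssim N^{C\eta}\ell_3^{-aa'}$, where $C$ depends only on $\beta$.
\end{lem}

\begin{proof}
We have $|\nabla\g*\sigma|\lesssim1/\ell_3$. So $\langle\tau_u,\sigma\rangle$ and $K_z(\sigma)$ equal $K_u(\sigma)+o(1)$ when $|z-u|\le\ell_2$. The case $j=0$ now follows from \eqref{rules} and Lemma \ref{gauss}.

Let $j=-1$, $\alpha=a-\gamma$ and $\alpha'=a'-\gamma$. By \eqref{one}, \eqref{rules} and exchangeability, the first moment is
\[
(1+o(1))\,e^{\gamma K_u(\sigma)}\,\E_0[\varrho_{u,\ell_1}\cE(\alpha\tau_u)\cE(\sigma)]=(1+o(1))\,e^{aK_u(\sigma)}.
\]
For the second moment with $|u-v|\ge\ell_3$, use \eqref{two} and express each field through $h_{X\cup\{z,w\}}$. This produces the factor
\[
\Theta_N\exp\big(\gamma^2K(z,w)+\gamma\alpha K_w(\tau_u)+\gamma\alpha'K_z(\tau_v)+\gamma K_z(\sigma)+\gamma K_w(\sigma)\big).
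\]
Each of $K(z,w)$, $K_w(\tau_u)$, $K_z(\tau_v)$ and $\langle\tau_u,\tau_v\rangle$ equals $K(u,v)+o(1)$. The remaining expectation is
\[
\tfrac{N+1}{N}\,\E_1\big[\varrho_{u,\ell_1}\varrho_{v,\ell_1}\cE(\alpha\tau_u)\cE(\alpha'\tau_v)\cE(\sigma)\big]=(1+o(1))\,e^{\alpha\alpha'K(u,v)+\alpha K_u(\sigma)+\alpha'K_v(\sigma)}.
\]
Since $(\gamma+\alpha)(\gamma+\alpha')=aa'$, the product is as stated.

If $|u-v|<\ell_3$, then \eqref{pointwise} and \eqref{rules} give
\[
M_a(u)\lesssim\int\chi_{u,\ell_1}(z)\,\cE(\gamma\tau_{z,\ell_0}+\alpha\tau_u)\,dz .
\]
By \eqref{cov}, $\langle\gamma\tau_{z,\ell_0}+\alpha\tau_u,\gamma\tau_{w,\ell_0}+\alpha'\tau_v\rangle=aa'\log(1/\ell_3)+O(\eta\log N)$. Now apply \eqref{G}.
\end{proof}

The next lemma says that $M_a$ is a function of the macroscopic field, up to one random factor that does not depend on position.

\begin{lem}[Reduction to the macroscopic field]\label{chaos}
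Let $|a|<2$, let $\eta$ be small in terms of $a$ and $\beta$, and set $\Xi=\int M_0\,d\nu$. For $\phi\in C_c(D)$,
\[
\lim_{r\to0}\limsup_{N\to\infty}\ \E_j\Big|\int\phi(u)\big(M_a(u)-\Xi\,\cE(a\tau_{u,r})\big)\,du\Big|=0 .
\]
\end{lem}

\begin{proof}
It suffices to prove convergence to $0$ along any sequence with $N\to\infty$, $r\to0$, $r\ge\ell_3$ and $\Theta_N\to\Theta$. We use only Lemma \ref{twomoments}, which is invariant under $(h,a)\mapsto(-h,-a)$. So we may assume $a\ge0$. Put
\[
\sM_1(u)=M_a(u),\quad r_1=\ell_3,\quad K_u^1=K_u;\qquad\sM_2(u)=\Xi\,\cE(a\tau_{u,r}),\quad r_2=r,\quad K^2_u=\g*\tau_{u,r}.
\]
Integrate Lemma \ref{twomoments} against $\nu$ wherever $\Xi$ appears, noting that $N^{C\eta}\ell_3^2\to0$. For $i,k\in\{1,2\}$ we obtain
\begin{equation}\label{mixed}
\E_j[\sM_i(u)\cE(\sigma)]=(1+o(1))e^{aK^i_u(\sigma)},\qquad\E_j[\sM_i(u)\sM_k(v)\cE(\sigma)]=\Gamma_{ik}\,e^{aK_u^i(\sigma)+aK_v^k(\sigma)}.
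\end{equation}
For fixed $u\ne v$ we have $\Gamma_{ik}\to\Theta e^{a^2K(u,v)}$. In general $\Gamma_{ik}\lesssim d^{-a^2}$, where $d=\max(|u-v|,r_i,r_k)$. The one exception is the case $i=k=1$, $|u-v|<\ell_3$, where there is an extra factor $N^{C\eta}$.

Choose $\bar a>a$ so close to $a$ that $\theta=a^2-\frac12(2a-\bar a)_+^2<2$. For small $s_0$, let
\[
G_u=\{h(\tau_{u,s})\le\bar a\log(1/s)\text{ for all dyadic }s\in[\ell_3,s_0]\}.
\]
By \eqref{mixed} with $\sigma=(\bar a-a)\tau_{u,s}$, and by \eqref{cov},
\begin{equation}\label{barrier}
\E_j\big[\sM_i(u);\ h(\tau_{u,s})>\bar a\log(1/s)\big]\lesssim s^{(\bar a-a)^2/2}.
\end{equation}
So inserting $\one_{G_u}$ in the integral costs $O(s_0^{(\bar a-a)^2/2})$ in $L^1$. It is enough to show that, for fixed $s_0$, the integral $\int\phi\,\one_{G_u}(\sM_1-\sM_2)\,du$ tends to $0$ in $L^2$. Let
\[
J_{ik}(u,v)=\E_j[\sM_i(u)\sM_k(v)\one_{G_u\cap G_v}] .
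\]

Fix $u\ne v$. Under the weight $\sM_i(u)\sM_k(v)$, the finite-dimensional laws of $h$ converge to those of $\hh+aK_u+aK_v$, by \eqref{mixed}. The bound \eqref{barrier} also holds under this weight, with a constant depending on $u$ and $v$. So the constraints at small scales $s$ are uniformly negligible. Thus $J_{ik}(u,v)$ converges to a limit that does not depend on $(i,k)$.

To dominate $J_{ik}$ when $2d\le s_0$, take a dyadic $s\in[d,2d]$ and $t=(2a-\bar a)_+$. We have
\[
\one_{G_u}\le\exp\big(-t\,h(\tau_{u,s})+t\bar a\log(1/s)\big).
\]
Both $K_u^i(\tau_{u,s})$ and $K_v^k(\tau_{u,s})$ equal $\log(1/s)+O(1)$. So \eqref{mixed} gives $J_{ik}\lesssim d^{-\theta}\le|u-v|^{-\theta}$, which is integrable. When $2d>s_0$, $J_{ik}$ is bounded. The exceptional region contributes $O(N^{C\eta}\ell_3^{2-\theta})=o(1)$. By dominated convergence,
\[
\iint\phi(u)\overline{\phi(v)}\,(J_{11}-J_{12}-J_{21}+J_{22})\,du\,dv\to0 .\qedhere
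\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{influence}]
If $\beta<4$, take $a=\gamma$ and $\alpha=0$. If $4\le\beta<16$, take $a<2$ so close to $2$ that $\alpha=a-\gamma$ satisfies $\alpha>-2$ and $\alpha^2/4<\kappa+\eps/2$. This is the only use of the condition $\beta<16$.

By Lemma \ref{twomoments}, $\Xi$ is bounded in $L^2$ and $\E_j[\Xi\,\cE(\sigma)]\to1$. For $j=0$ we have $\Xi\to1$ in $L^2$. Any subsequence has a further subsequence along which $(F,h)$ under $\PP_0$, and $(F',\Xi,h)$ under $\PP_{-1}$, converge in finite-dimensional law. In the limit $\E[\Xi\,|\,\hh]=1$. Let $f(\hh)$ and $f'(\hh)$ be the conditional expectations, given $\hh$, of the limits of $F$ and of $F'\Xi$. Both are bounded by $1$.

Fix $\phi\in C_c(D)$ and a neutral $\sigma\in C_c^\infty(D)$. Consider
\begin{equation}\label{QN}
Q_N=\E_0\Big[F(X)\,e^{ih(\sigma)}\int\phi(u)\,\frac{\chi_{u,\ell_1}(x_1)}{\mu(u)}\,\cE(\alpha\tau_u)\,du\Big].
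\end{equation}
By exchangeability, the integral may be replaced by $\int\phi\,M^{(0)}_\alpha$. Lemma \ref{chaos} and \eqref{girsanov} then give
\begin{equation}\label{lim1}
Q_N\to\int\phi(u)\,\E\big[f(\hh+\alpha K_u)\,e^{i(\hh+\alpha K_u)(\sigma)}\big]\,du .
\end{equation}

Next, replace $F(X)$ by $F'(X\setminus x_1)$ in \eqref{QN}. Split the error according to whether $\cE(\alpha\tau_u)\le T$. The measure $\chi_{u,\ell_1}(x_1)\cE(\alpha\tau_u)\,du\,d\PP_0$ has bounded mass. By Cauchy--Schwarz, the first part of the error is $O(\sqrt{TI_N/N})$. If $\alpha=0$, take $T=1$, so that there is no second part. Otherwise take $T=N^{\kappa+\eps/2}$. For small $q>0$, Lemma \ref{gauss} bounds the second part by
\[
C\,T^{-q}\sup_u\E_0\big[\varrho_{u,\ell_1}\cE(\alpha\tau_u)^{1+q}\big]\lesssim\big(T^{-1}N^{(1+q)\alpha^2/4}\big)^q\to0 .
\]
In both cases the error tends to $0$. By \eqref{one} and \eqref{rules},
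\[
Q_N=\E_{-1}\Big[F'\,e^{ih(\sigma)}\int\phi(u)\,e^{-i\gamma K_u(\sigma)}M_a^{(-1)}(u)\,du\Big]+o(1).
\]
Lemma \ref{chaos} and \eqref{girsanov} now give
\begin{equation}\label{lim2}
Q_N\to\int\phi(u)\,\E\big[f'(\hh+aK_u)\,e^{i(\hh+\alpha K_u)(\sigma)}\big]\,du .
\end{equation}

Compare \eqref{lim1} and \eqref{lim2} for all $\phi$ and a countable dense set of $\sigma$. This gives the hypothesis of Lemma \ref{ergodic}, so $f$ is constant. Hence $\operatorname{Cov}(F,e^{ih(\sigma)})\to0$ along the subsequence, and therefore along the whole sequence. Finally, $\Fluct(\g*\sigma)$ differs from $-h(\sigma)/\gamma$ by a constant.
\end{proof}

\section{Second Technical Estimate: Recovery}\label{sec4}
In this section we prove Proposition \ref{replicas}. We may assume $\eps<\kappa$. Since $2+2\sqrt\kappa\le\gamma$, we can fix
\[
a>2,\qquad0<b<2,\qquad a+b<\gamma,\qquad b^2/4\ge\kappa-\eps/2 .
\]
Let $L=\log N$, and let $\Lambda$ be a power of two with $\Lambda\asymp L^{10}$. We use the scales
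\[
\ell=N^{-1/2+\eps/10},\qquad r_j=2^jN^{-1/2+\eps/5}\quad(j\ge0).
\]
For $z\in D$, let $\hat z$ be the nearest point of the grid $\ell\mathbb Z^2$. For such a grid point $u$, put $H(u,r)=h(\chi_{u,\ell}-\chi_{u,r})$. Call $u$ \textit{$r$-marked} if one of the following holds:
\begin{itemize}
\item $H(u,r)\ge a\log(r/\ell)$;
\item $H(u,r)\le-b\log(r/\ell)$, and $u=\hat z$ for some $z\in Z$.
\end{itemize}
A point of the first kind can be mistaken for a vacancy. A point of the second kind is a vacancy that can be overlooked.

\begin{lem}[Marked points are sparse]\label{marked}
There are a small $c>0$ and an integer $J$ such that, with probability $1-o(1)$, the following hold for all $r=r_j\le1/L$.
\begin{enumerate}
\item[(a)] Every disk of radius $r_0N^c$ contains fewer than $J$ points of $Z$.
\item[(b)] No disk of radius $rN^c$ contains $J$ points that are $r$-marked and at mutual distances greater than $2r$. If $r\ge N^{-c}$, no point is $r$-marked.
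\item[(c)] $r\,|\nabla_xh(\chi_{x,r})|\le L^2$ for all $x\in\overline D$.
\end{enumerate}
\end{lem}

\begin{proof}
Use \eqref{density} with large $q$ and a union bound. With probability $1-o(1)$, every grid cell meeting $D$ holds $O(N\ell^2)$ particles. We work on this event. Given $X$, the cells contain erased points independently, each with probability $O(pN\ell^2)$.

Since $p\le N^{-\eps}$, a disk of radius $2r_0N^c$ contains on average $O(N^{-\eps/5})$ erased points when $c\le\eps/5$. A union bound gives (a) for large $J$.

Let $u_1,\dots,u_J$ be at mutual distances greater than $2r$. By Newton's theorem, the measures $\chi_{u_i,\ell}-\chi_{u_i,r}$ are orthogonal. Their squared norms are $\log(r/\ell)+O(1)$. By \eqref{G} and Chebyshev's exponential inequality, all the $u_i$ are marked with probability
\[
\lesssim\Big((\ell/r)^{a^2/2}+pN\ell^2(\ell/r)^{b^2/2}\Big)^J\lesssim\big(N^{-c_1}\ell^2/r^2\big)^J .
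\]
Here $c_1>0$ does not depend on $J$. We used $a>2$, $r/\ell\ge N^{\eps/10}$, and
\[
pNr^2(\ell/r)^{b^2/2}\le pN\ell^{b^2/2}\le N^{-3\eps/10}.
\]
Summing over the $J$-tuples that fit in a disk of radius $rN^c$ gives $O(r^{-2}N^{2c(J-1)-c_1J})$. Take $c\le c_1/4$. A large $J$ gives the first claim of (b), and the same bound with $J=1$ gives the second.

For fixed $x$, \eqref{G} shows that the quantity in (c) exceeds $L^2/2$ with probability $O(e^{-L^2/4})$. It is Lipschitz in $x$, with a deterministic constant that is polynomial in $N$. A union bound over a net proves (c).
\end{proof}

Let $h'$ and $H'$ refer to $X'=Y\cup Z'$. The pair $(X',Z')$ has the law of $(X,Z)$, so Lemma \ref{marked} applies to it too. Almost surely $Z$ and $Z'$ are disjoint. Put $S_0=Z\cup Z'$, and give its points the charges $s_w=1$ on $Z$ and $s_w=-1$ on $Z'$. With $\cS_0=\sum_ws_w\delta_w$,
\begin{equation}\label{difference}
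h'-h=\gamma\,\g*\cS_0 .
\end{equation}
Given $Y$ and $S_0$, the weight of a splitting of $S_0$ into two halves is the product of $|w-w'|^\beta$ over pairs of equal charge. All one-body factors cancel. So the charges have law proportional to
\begin{equation}\label{signs}
\exp\Big(-\frac\beta4\sum_{w\ne w'}s_ws_{w'}\,\g(w-w')\Big)\one_{\{\sum s_w=0\}} .
\end{equation}

We now remove neutral groups of charges, one scale at a time. Consider the levels $j\ge1$ with $\Lambda r_j\le1/L$. Call a nonempty $\cA\subset S_{j-1}$ \textit{isolated at level $j$} if
\[
|\cA|\le L,\qquad\operatorname{diam}\cA\le r_j,\qquad\operatorname{dist}(\cA,S_{j-1}\setminus\cA)>\Lambda r_j .
\]
Distinct such sets are disjoint. The neutral ones are the \textit{clusters of level $j$}. Removing them from $S_{j-1}$ leaves $S_j$, and we set $\cS_j=\sum_{w\in S_j}s_w\delta_w$. If $\cA$ is isolated at level $i$, then the first cluster to meet $\cA$ contains it. Hence
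\begin{equation}\label{whole}
\text{a set isolated at a level $i\le j$ lies in one cluster of level at most $j$, or in $S_j$.}
\end{equation}

For a cluster $\cC$ of level $i$, let $r_\cC=r_i$ and let $x_\cC$ be its lexicographically first point. Write its charge distribution as $s_\cC\rho_\cC$, where $s_\cC=s_{x_\cC}$. Let $\mathcal F_j$ be generated by $Y$, $S_0$, $\cS_j$, and the levels and measures $\rho_\cC$ of the clusters of level at most $j$.

By \eqref{whole}, reversing all the charges of one cluster does not change which isolated sets are neutral. So it does not change the construction. By \eqref{signs}, conditionally on $\mathcal F_j$ the spins $s=(s_\cC)$ form an Ising model with weight
\begin{equation}\label{ising}
\exp\big(\tfrac12\,s\cdot\sJ s+\sB\cdot s\big),\qquad\sJ_{\cC\cC'}=-\tfrac\beta2\langle\rho_\cC,\rho_{\cC'}\rangle\ \ (\cC\ne\cC'),\qquad\sB_\cC=-\tfrac\beta2\langle\rho_\cC,\cS_j\rangle,
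\end{equation}
where $\sJ_{\cC\cC}=0$.

Fix $j$, and tile the plane by squares $Q$ of side $R=\Lambda r_j$. For a vector $y=(y_\cC)$, let $|y|_2$ be its Euclidean norm. Let $[y]_\infty$ and $[y]_1$ be the maximum and the sum over $Q$ of $(\sum_{x_\cC\in Q}y_\cC^2)^{1/2}$.

There are $O(L)$ levels. The clusters of level $i$ are $\Lambda r_i$-separated from each other and from $S_i$. Therefore, for any square $Q$, point $w\in D$ and level $i\le j$,
\begin{equation}\label{packing}
\sum_{x_\cC\in Q}r_\cC^2\lesssim\frac{LR^2}{\Lambda^2},\qquad\sum_{\substack{\cC\text{ of level }i\\|x_\cC-w|\ge\Lambda r_i/4}}\frac{r_i^2}{|x_\cC-w|^2}\lesssim\frac L{\Lambda^2}.
\end{equation}
By neutrality we also have
\begin{equation}\label{dipole}
|\rho_\cC(\phi)|\le Lr_\cC\sup_{\operatorname{conv}\cC}|\nabla\phi| .
\end{equation}

\begin{lem}[Clusters interact weakly]\label{weak}
For large $N$, the model \eqref{ising} satisfies
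\[
[\E s]_\infty\le2[\sB]_\infty,\qquad\PP\big(|y\cdot(s-\E s)|>L|y|_2\big)\le2e^{-L^2/4}\quad\text{for every }y .
\]
\end{lem}

\begin{proof}
Let $|\sJ|$ be the matrix of absolute values. We first show that its operator norm is $O(L^5/\Lambda)=o(1)$, both for $|\cdot|_2$ and for $[\,\cdot\,]_\infty$. Consider the block where $\cC$ has level $i$ and $\cC'$ has level $k\ge i$, and put $d=|x_\cC-x_{\cC'}|$.

For the pairs with $d\ge\Lambda r_k/4$ we have $|\sJ_{\cC\cC'}|\lesssim L^2r_ir_k/d^2$. By \eqref{packing}, the sums over $\cC$ and over $\cC'$ are $O(L^3\Lambda^{-2}r_k/r_i)$ and $O(L^3\Lambda^{-2}r_i/r_k)$. By Schur's test, this part of the block has norm $O(L^3/\Lambda^2)$.

For the other pairs $i<k$, and each $\cC$ has at most one partner $\cC'$. So the columns are orthogonal. Here
\[
|\sJ_{\cC\cC'}|\lesssim L\sum_{w\in\cC'}\frac{r_i}{|x_\cC-w|},
\]
and \eqref{packing} bounds the norm of each column by $O(L^3/\Lambda)$. Summing over $O(L^2)$ blocks gives the Euclidean bound.

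For $[\,\cdot\,]_\infty$, use the Euclidean bound between squares at distance at most $10R$. Between squares at distance $d>10R$, the Hilbert--Schmidt norm is $O(L^3R^2/\Lambda^2d^2)$ by \eqref{packing}. These terms sum to $O(L^4/\Lambda^2)$.

The bound on the mean is Dobrushin's comparison. Couple the Glauber dynamics with fields $\sB$ and $0$ optimally at each update, and let $(s,s')$ be stationary. Since $\tanh$ is $1$-Lipschitz, the numbers $d_\cC=\E|s_\cC-s'_\cC|$ satisfy $d\le|\sB|+|\sJ|d$ entrywise. So $[d]_\infty\le2[\sB]_\infty$, while $\E s'=0$ by symmetry.

For the tail bound, let $\mathsf G=\sJ+\frac14I$, so that $0\le\mathsf G\le\frac12I$. Introduce a vector $\omega$ with density proportional to
\[
e^{-|\omega|_2^2/2}\prod_\cC\cosh(\sB+\mathsf G^{1/2}\omega)_\cC .
\]
The law of $s$ is obtained by drawing $\omega$ and then independent spins with means $\tanh(\sB+\mathsf G^{1/2}\omega)_\cC$. The law of $\omega$ is $\frac12$-uniformly log-concave, so it satisfies the Poincar\'e inequality with constant $2$. Thus $\Var(y\cdot s)\le|y|_2^2+2\cdot\frac12|y|_2^2$. This holds for every field $\sB$. Integrating twice along $\sB+ty$ gives $\log\E e^{y\cdot(s-\E s)}\le|y|_2^2$, and the tail bound follows.
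\end{proof}

The clusters feel the field of all the remaining charges, which has long range and is not bounded a priori. The next lemma controls it by a self-consistent estimate. Write $\phi_{z,r}=\g*(\chi_{\hat z,\ell}-\chi_{\hat z,r})$.

\begin{lem}[Clusters do not screen]\label{noscreen}
Fix a Lipschitz $\xi$. With probability $1-o(1)$, the following hold at every level $j$.
\begin{enumerate}
\item[(a)] If every disk of radius $\Lambda r_j$ contains at most $L$ points of $S_j$, then $|(\cS_0-\cS_j)(\phi_{z,r_i})|\le1$ for all $z\in S_j$ and $i\le j$.
\item[(b)] If $S_j=\emptyset$, then $|\cS_0(\xi)|\le1/L$.
\end{enumerate}
\end{lem}

\begin{proof}
For an $\mathcal F_j$-measurable function $\phi$, put $y_\cC=\rho_\cC(\phi)$, so that $(\cS_0-\cS_j)(\phi)=y\cdot s$. By Lemma \ref{weak}, outside an event of probability $2e^{-L^2/4}$,
\begin{equation}\label{response}
|(\cS_0-\cS_j)(\phi)|\le[y]_1\big(2[\sB]_\infty+L\big).
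\end{equation}
We use this for polynomially many $\phi$, so we may assume that it always holds. We also assume Lemma \ref{marked}(c) for $h$ and $h'$.

Let $E=R\max_{\overline D}|\nabla\g*\chi_{0,R}*\cS_j|$. By Newton's theorem, for $x\in D$,
\[
|\nabla\g*\cS_j(x)|\le\frac ER+\sum_{w\in S_j\cap D(x,R)}\frac1{|x-w|}.
\]
Under the hypothesis of (a), \eqref{packing} and \eqref{dipole} give $[\sB]_\infty\lesssim(E+1)L^3/\Lambda$.

Choose a point $x$ and a unit vector $e$ attaining $E$, and let $\phi=R\,e\cdot\nabla(\g*\chi_{0,R})(x-\cdot)$. This function is $\mathcal F_j$-measurable, and $\cS_j(\phi)=E$. Since $|\nabla\phi|\lesssim R/(R+|x-\cdot|)^2$, we have $[y]_1\lesssim L^3/\Lambda$. By \eqref{difference} and Lemma \ref{marked}(c), $|\cS_0(\phi)|\lesssim L^2$. So \eqref{response} yields
\[
E\lesssim L^2+\frac{L^3}\Lambda\Big((E+1)\frac{L^3}\Lambda+L\Big).
\]
Hence $E\lesssim L^2$, and $[\sB]_\infty\le1$ for large $N$.

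The function $\phi_{z,r_i}$ is supported in $O(1)$ squares, and its gradient is $O(1/|z-\cdot|)$. For this function \eqref{packing} gives $[y]_1\lesssim L^2/\Lambda$, so \eqref{response} proves (a).

In case (b) we have $\sB=0$ and $\E s=0$. For $\phi=\xi$ we have $|y|_2^2\lesssim L^2\sum_\cC r_\cC^2\lesssim L^3/\Lambda^2$. Apply the tail bound of Lemma \ref{weak}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{replicas}]
Work on the event where Lemma \ref{marked} holds for both $(X,Z)$ and $(X',Z')$, and where Lemma \ref{noscreen} holds. The rest of the argument is deterministic. By Lemma \ref{noscreen}(b), it suffices to find a level with $S_j=\emptyset$.

Let $\lambda=2^m\in[\frac12N^{c/4},N^{c/4}]$, and let $k_*$ be the largest $k$ with $r_{km}\le1/\lambda$. Then $1\le k_*=O(1)$. We prove by induction on $k\le k_*$ that
\begin{equation}\label{induction}
\text{every disk of radius $\lambda^2r_{km}$ contains at most $(2J)^{k+1}$ points of $S_{km}$.}
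\end{equation}
The case $k=0$ is Lemma \ref{marked}(a). Assume the case $k-1$, and put $j=km$, $M=(2J)^k$ and $r=r_j(4\Lambda)^{-M}$. Every disk of radius $\lambda r_j$ contains at most $M$ points of $S_{j-m}$. In particular, Lemma \ref{noscreen}(a) applies at level $j$. For large $N$, $r$ is one of our scales and $r>r_{j-m}$.

\textit{Claim: every $w\in S_j$ is within distance $r_j$ of a point that is $r$-marked for $X$ or for $X'$.}

Consider the $M$ scales $r_i=r_j(4\Lambda)^{-q}$, $0\le q<M$. The annuli $\{r_i/2<|x-w|\le2\Lambda r_i\}$ are disjoint and do not contain $w$. So one of them contains no point of $S_{j-m}$. For that $i$, the set
\[
\cA=\{x\in S_{i-1}:|x-w|\le r_i/2\}
\]
is isolated at level $i$. Since $w\in S_j$, it is not neutral, and $\cA\subset S_j$ by \eqref{whole}. Exchanging the roles of $X$ and $X'$ if necessary, we may assume that its charge is positive.

For $x,x'\in\cA$, let $d_*(x,x')$ be the minimum, over chains in $\cA$ from $x$ to $x'$, of the longest step. This is an ultrametric, and $|x-x'|/M\le d_*(x,x')\le|x-x'|$. Its closed balls of radius $t$ partition $\cA$, and the partitions refine as $t$ decreases. Whenever a ball of positive charge splits, one of its parts has positive charge. Following such parts leads to a point $z\in\cA\cap Z$ all of whose $d_*$-balls have charge at least $1$.

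For $x\in\cA$,
\[
\phi_{z,r}(x)=\log_+\frac r{\max(|x-z|,\ell)}+O(1)=\int_\ell^r\one_{\{d_*(x,z)\le t\}}\frac{dt}t+O_M(1).
\]
The function $\phi_{z,r}$ vanishes on $S_j\setminus\cA$, because $r\le r_i$. Hence $\cS_j(\phi_{z,r})\ge\log(r/\ell)-O_M(1)$. By \eqref{difference} and Lemma \ref{noscreen}(a), for large $N$,
\[
H'(\hat z,r)-H(\hat z,r)=\gamma\,\cS_0(\phi_{z,r})\ge\gamma\log(r/\ell)-O_M(1)\ge(a+b)\log(r/\ell).
\]
So either $H'(\hat z,r)\ge a\log(r/\ell)$, or $H(\hat z,r)\le-b\log(r/\ell)$ with $z\in Z$. In both cases $\hat z$ is marked, which proves the claim.

We have $2\lambda^2r_j\le rN^c$. By Lemma \ref{marked}(b), the marked points of $X$ and $X'$ in a disk of radius $2\lambda^2r_j$ are covered by $2J$ disks of radius $2r$. By the claim, the points of $S_j$ in the concentric disk of radius $\lambda^2r_j$ are covered by $2J$ disks of radius $3r_j$. Each of these holds at most $M$ points of $S_j$. This proves \eqref{induction} for $k$.

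At the last step $k=k_*$ we have $r_j>\lambda^{-2}$, and so $r\ge N^{-c}$. By Lemma \ref{marked}(b) there are no $r$-marked points. The claim then forces $S_j=\emptyset$.
\end{proof}

\end{document}
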